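# Reachability Is Tractable Unless ReLU Nodes Occur in Series or in Parallel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reachability problem for ReLU networks is NP-complete, and it is polynomial once the number of ReLU nodes is fixed. Sälzer and Lange asked which other structural parameters have this effect. We answer the question for all parameters that stay bounded when nodes are duplicated and minors are taken. For simple specifications and P ≠ NP, such a parameter gives polynomial time at every fixed value exactly when it is unbounded on two families: ReLU nodes in series and ReLU nodes in parallel. The proof combines a new algorithm with an excluded-minor theorem for neural networks. We also determine which of these parameters give fixed-parameter tractability, and we extend both classifications to networks with one output and to general specifications.

## 1 Introduction

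Neural networks are used in systems whose failure is costly, so their behaviour has to be certified. The basic task of formal verification is the reachability problem NNReach: does a given network map some valid input to a valid output? Katz et al. [12] stated that it is NP-complete. Sälzer and Lange [15,16] repaired the proof and showed that hardness survives severe restrictions, such as one hidden layer and one output. They also showed that fixing the number of ReLU nodes makes the problem polynomial. They closed by asking whether other parameters, structural or dimensional, do the same, and which of them give fixed-parameter tractability.

Later work has examined one restriction at a time. Wurm [17] studied other activations. Froese et al. [7] proved W[1]-hardness in the input dimension and NP-hardness for deep networks with one input. They also showed that enumerating linear regions takes polynomial time if both input dimension and depth are fixed. Bournez et al. [3,4] studied narrow networks and obtained hardness at width four. These results leave open whether some other parameter does better.

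We classify the parameters all at once, in the spirit of Grohe's theorem on constraint satisfaction [8]. Our one assumption is that the parameter is *robust*: it stays bounded when every node is replaced by a constant number of copies and when minors are taken. The number of ReLU nodes, depth, input and output dimension, treewidth, pathwidth, treedepth and vertex cover number are robust, and so are their sums.

In Sec. 3 we show that there are just two obstacles to polynomial time, namely many ReLU nodes in series and many ReLU nodes in parallel. Networks that avoid both have small *elimination depth*, and we give an algorithm for them. They may have unbounded input dimension, unbounded treewidth and exponentially many linear regions. We then show that, unless FPT = W[1], a robust parameter gives fixed-parameter tractability only if it bounds the number of ReLU nodes per connected component. Sec. 4 treats networks with one output and general specifications. Sec. 5 discusses the limits of the classification.

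Several ideas come from elsewhere. Elimination depth is modelled on treedepth and elimination distance [5]. The excluded-minor theorem is analogous to the bounds on matroid depth in terms of circuits [11] and on rooted treedepth in terms of rooted paths [9]. Helly's theorem is a standard source of small bases in optimisation [2]. The reductions use variants of the Boolean gadget of [15].

## 2 Preliminaries

**Definition 1.** An *architecture* is a finite directed acyclic graph whose nodes are inputs, outputs, identity nodes or ReLU nodes. Inputs have no incoming edges and outputs have no outgoing edges. A *network* on it has a rational weight $w_{uv}$, possibly zero, on each edge and a rational bias $b_v$ at each non-input node. Such a node computes
$$p_v=b_v+\sum_u w_{uv}y_u .$$
Its value is $y_v=\mathrm{ReLU}(p_v)=\max(0,p_v)$ if it is a ReLU node and $y_v=p_v$ otherwise. At an input, $y_v=p_v$ is the input value.

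**Definition 2.** An instance of NNReach consists of a network, a system of non-strict linear inequalities on its inputs, and another one on its outputs. The question is whether some real input satisfies the first system and produces an output satisfying the second. The specifications are *simple* if every inequality contains just one variable.

Specifications are simple until Sec. 4.2. Numbers are written in binary and $L$ is the length of the instance. Fixing the sign of $p_v$ at every ReLU node leaves a linear program, so instances with $k$ ReLU nodes take time $2^kL^{O(1)}$, and the problem is in NP [15]. Positive instances have witnesses of polynomial size [16, Cor. 3.4]. We may therefore assume that all inputs range over bounded intervals.

An architecture is *reduced* if every node lies on a path from an input to an output. Other nodes are constant or do not affect the outputs, and parameters always refer to the reduced part. Connectivity refers to the underlying undirected graph.

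**Definition 3.** The *blow-up* $A^{(c)}$ has copies $v^0,\dots,v^{c-1}$ of each node $v$, of the same type as $v$, and all edges $u^iv^j$ with $uv$ an edge of $A$. A *minor* of an architecture is obtained by a sequence of the following operations.

- **(M1)** Delete an edge or a node, or turn a ReLU node into an identity node.
- **(M2)** Contract the only incoming edge, or the only outgoing edge, of an identity node. The merged node has the type of the other endpoint.
- **(M3)** If an input has exactly two successors and both are outputs, merge the three nodes into one output.

Operation (M2) is butterfly contraction [10]. Operation (M3) reflects that $s+s'$ lies in an interval $I$ exactly when some $x$ satisfies $s-x=0$ and $s'+x\in I$.

**Definition 4.** A *parameter* $\kappa$ maps reduced architectures to natural numbers. It is *robust* if there is a computable non-decreasing function $g$ such that $\kappa(B)\le g(\kappa(A),c)$ for every reduced minor $B$ of $A^{(c)}$. It *bounds* a parameter $\lambda$ if $\lambda\le f(\kappa)$ for some function $f$.

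The parameters listed in the introduction do not increase under minors, and a $c$-fold blow-up takes a value $k$ to at most $c(k+1)$. Hence they are robust.

Let $\mathrm{rd}(A)$ be the largest number of ReLU nodes on a directed path, and $\mathrm{rc}(A)$ the largest number of ReLU nodes in a component. A third parameter measures how many values must be known before the network falls apart into linear pieces.

**Definition 5.** To *cut* a set $S$ of nodes, delete all edges leaving $S$, turn the non-input nodes of $S$ into outputs, and delete all nodes that are no longer reachable from an input. The result is denoted $A/S$. The *elimination depth* $\mathrm{ed}(A)$ is

- $0$, if $A$ has no ReLU node;
- the maximum over the components of $A$, if $A$ is disconnected;
- $1+\min_v \mathrm{ed}(A/\{v\})$ otherwise, where $v$ ranges over the nodes with an outgoing edge.

Cutting nodes one at a time shows that
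$$\mathrm{ed}(A)\le |S|+\mathrm{ed}(A/S). \tag{1}$$
In particular, $\mathrm{ed}(A)$ is at most $\mathrm{rc}(A)$ and at most the number of inputs. It can be far smaller than both. Take any number of arbitrarily wide ReLU networks with separate outputs. If each of them reads $d$ shared linear features and $d$ linear features of its own private inputs, then the elimination depth is at most $2d$.

## 3 Two Families Determine the Complexity of NNReach

We describe architectures by their edges. The letters $x$, $r$ and $o$ stand for inputs, ReLU nodes and outputs, and $i$ ranges over $1,\dots,n$. Let
$$\mathrm{Ser}_n:\ x\to r_1\to\dots\to r_n\to o,\qquad\qquad \mathrm{Par}_n:\ x_i\to r_i\to o .$$

**Theorem 1.** *Let $\kappa$ be a robust parameter.*

1. *If $\kappa$ is bounded on the family $\mathrm{Ser}_n$ or on the family $\mathrm{Par}_n$, then NNReach is NP-complete for $\kappa\le k_0$, for some constant $k_0$.*
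2. *Otherwise $\kappa$ bounds $\mathrm{rd}$ and $\mathrm{ed}$, and NNReach is decidable in time $L^{f(\kappa)}$ for some function $f$.*
3. *In the second case, NNReach is decidable in time $f(\kappa)L^{O(1)}$ if $\kappa$ bounds $\mathrm{rc}$, and it is W[1]-hard for $\kappa$ otherwise.*

For example, input dimension plus treewidth falls under (1), as does output dimension plus treedepth. The vertex cover number gives polynomial time at each fixed value, but it is a W[1]-hard parameter.

### 3.1 An Algorithm for Bounded Elimination Depth

A *tree system of height $d$* is a rooted tree in which each leaf has at most $d$ proper ancestors. Each inner node $t$ carries a real variable $z_t$. Each leaf carries a constraint on the variables of its ancestors.

**Lemma 1.** *Consider a solvable tree system of height $d\ge1$ whose constraints are compact convex sets. Let $\mu$ be the minimum of the root variable over all solutions. Then there are at most $2^d$ leaves whose constraints alone have the same minimum.*

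*Proof.* For a non-root node $t$, let $K_t$ be the set of assignments to its proper ancestors that extend to a solution of all leaves in its subtree. This set is convex. Call a set of pairwise incomparable nodes *blocking* if their constraints $K_t$ have no common solution with $z_{\mathrm{root}}<\mu$.

The children of the root form a blocking set that involves one variable. In round $j=1,2,\dots$, suppose we have a blocking set that involves at most $2^j-1$ variables. By Helly's theorem it has a blocking subset of size at most $2^j$. Replace each inner node of this subset by all its children. By the definition of $K_t$ the new set is blocking, and it involves at most $2^{j+1}-1$ variables.

All inner nodes present in round $j$ have depth $j$. So the subset chosen in round $d$ consists of at most $2^d$ leaves. ∎

**Theorem 2.** *NNReach is decidable in time $L^{(\mathrm{rd}+1)\cdot 2^{O(\mathrm{ed}+1)}}$.*

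*Proof.* Components are independent, and a component without ReLU nodes is a linear program. So let $A$ be connected with $d=\mathrm{ed}(A)\ge1$. Compute a number $M$ of polynomial length that bounds all $|p_v|$ on valid inputs.

*The tree system.* Exhaustive search through Def. 5 finds, in time $L^{O(d)}$, a tree of height $d$ whose nodes $t$ are labelled by connected architectures $C_t$ as follows. The root is labelled $A$. At an inner node $t$ some node $v_t$ is cut, and the children are labelled by the components of $C_t/\{v_t\}$. The labels of leaves contain no ReLU node.

For a leaf $\ell$, let $S_\ell$ be the set of nodes cut at its ancestors, and let $D_\ell$ be the set of nodes deleted by these cuts. Induction down the tree gives two facts about predecessors in $A$:

- every predecessor of a node in $D_\ell$ lies in $S_\ell\cup D_\ell$;
- every predecessor of a node in $C_\ell$ lies in $S_\ell\cup D_\ell\cup C_\ell$.

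The variable $z_t\in[-M,M]$ stands for $p_{v_t}$. The constraint $\Phi_\ell$ says that the variables of the ancestors of $\ell$ extend to values $p_v$ on $S_\ell\cup D_\ell\cup C_\ell$ which satisfy the equation and the specification of every node in $D_\ell\cup C_\ell$. Activations and specifications are those of the original instance.

A witness for the instance solves this tree system. Conversely, take a solution together with an extension for each leaf. A cut node has its value $z_t$ in all of them. Any other deleted node has a value determined by the cuts made up to its deletion. Each remaining node belongs to a single leaf. Hence the extensions agree. Every node lies in some $D_\ell\cup C_\ell$, so together they form a witness.

*Atoms.* All ReLU nodes that occur in $\Phi_\ell$ lie in $S_\ell\cup D_\ell$, so their values depend on at most $d$ variables. Group them by the largest number of ReLU nodes on a path ending in them. Once the signs in the earlier groups are fixed, the values $p_v$ in the next group are affine in these variables. They define a hyperplane arrangement with $L^{O(d)}$ cells. As in [7], we can therefore list $L^{O(d\cdot\mathrm{rd})}$ sign patterns that cover all assignments.

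Each pattern, imposed by non-strict inequalities, turns $\Phi_\ell$ into the projection of a polytope with a description of polynomial length. Call these projections the *atoms* of $\ell$. Their union is $\Phi_\ell$.

*The search.* For every choice of at most $2^d$ atoms, minimise the root variable subject to them by linear programming. Call the results *candidates*. Substitute each candidate for the root variable and solve the subtrees recursively and independently. A leaf is checked by testing its atoms. Accept if some candidate succeeds in all subtrees.

Acceptance yields a solution. If a solution exists, choose at each leaf an atom containing it. By Lemma 1, the minimum of the root variable over these atoms is a candidate, and it extends to a solution. So the search is correct by induction on the height.

Each call tries $L^{O(d2^d\mathrm{rd})}$ candidates, and the recursion has depth $d$. The length of the numbers grows polynomially per level and thus stays below $L^{2^{O(d)}}$. This gives the time bound. ∎

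### 3.2 Large Elimination Depth Forces Parallel ReLU Nodes

Let $A$ be reduced. A set $J$ of nodes is *linked* if there are $|J|$ node-disjoint directed paths, possibly of length zero, from inputs to the nodes of $J$. The linked sets are the independent sets of a matroid, known as a strict gammoid [13]. Write $\mathrm{rk}$ and $\mathrm{cl}$ for its rank and closure. We use two consequences.

First, a sequence of nodes is linked if no member lies in the closure of the earlier ones. Second, by Menger's theorem, for every set $Z$ there is a set $\mathrm{sep}(Z)$ of $\mathrm{rk}(Z)\le|Z|$ nodes that meets every path from an input to $\mathrm{cl}(Z)$. A node of $A/S$ outside $S$ is reached from an input by a path that avoids $S$. Hence
$$\text{if } S\supseteq\mathrm{sep}(Z),\text{ then no node of } A/S \text{ outside } S \text{ lies in } \mathrm{cl}(Z). \tag{2}$$

A *drain* $F$ consists of one outgoing edge for each non-output node. We write $F(v)$ for the chosen successor of $v$, and $\mathrm{out}(v)$ for the output reached from $v$ along $F$.

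**Lemma 2.** *Let $\mathrm{ed}(A)\ge k^2$. Then there are a linked set of ReLU nodes $r_1,\dots,r_k$, a drain $F$, and edge sets $E_1,E_2,E_3$ disjoint from $F$, such that*

1. *the tails of the edges in each $E_j$ are distinct and form a linked set;*
2. *$r_1,\dots,r_k$ lie in one component of $F\cup E_1\cup E_2\cup E_3$.*

*Proof.* We grow a connected subgraph $T$ of $A$ in $k$ steps. Some of its edges are declared *extra*, and every node has at most one outgoing edge in $T$ that is not extra. Step $i$ selects a ReLU node $r_i$ and possibly a node $a_i$. Let $Z_i$ be the set of nodes selected in the first $i$ steps, so that $|Z_i|\le 2i$. Put $S_1=\emptyset$ and $S_{i+1}=S_i\cup\mathrm{sep}(Z_i)$.

*Choosing $r_i$.* Let $C_1$ be a component of $A$ of largest elimination depth. Let $C_{i+1}$ have the largest elimination depth among the components of $A/S_{i+1}$ contained in $C_i$. By (1), $\mathrm{ed}(C_{i+1})\ge\mathrm{ed}(C_i)-2i$. Thus $\mathrm{ed}(C_i)\ge k^2-k(k-1)>0$ for $i\le k$, and we can take $r_i$ to be a ReLU node of $C_i$. It lies outside $S_i$, so $r_i\notin\mathrm{cl}(Z_{i-1})$ by (2). Hence the $r_i$ are linked.

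*Connecting $r_i$.* Start with $T=\{r_1\}$. For $i\ge2$ we work inside $C_{i-1}$, which contains $r_i$ and also the node $r_{i-1}$ of $T$. For each non-input node of $C_{i-1}$ outside $T$, choose one incoming edge in $C_{i-1}$. This partitions $C_{i-1}$ into directed trees, each rooted at a node of $T$ or at an input.

Since $C_{i-1}$ is connected, there is a sequence $Q_0,\dots,Q_m$ of these trees such that $Q_0$ contains $r_i$, the root $a$ of $Q_m$ lies in $T$, and consecutive trees are joined by an edge in one direction or the other. Take a shortest such sequence and fix its $m$ joining edges. Then $a$ is the only node of $T$ in these trees.

Add to $T$ the joining edges and, in each $Q_j$, the paths from the root to the endpoints of joining edges. In $Q_0$ also add the path from the root to $r_i$. The graph $T$ stays connected and now contains $r_i$.

For $j<m$, the new edges with tail in $Q_j$ form two directed paths from the root of $Q_j$, which is an input. These paths separate at most once. If they do, declare one of the two edges at that node extra and put it into $E_1$. Its tail is reached from the root along new nodes of $Q_j$. The paths obtained in this way are disjoint for different $j$ and for different steps. So the tails of $E_1$ are distinct and linked.

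The new edges with tail in $Q_m$ form one directed path from $a$. If this path has an edge, set $a_i=a$ and declare its first edge extra. Put that edge into $E_2$ if $i$ is even and into $E_3$ if $i$ is odd. The node $a_i$ has an outgoing edge in $C_{i-1}$, so it lies outside $S_{i-1}$. By (2), $a_i\notin\mathrm{cl}(Z_{i-2})$. Hence the $a_i$ of each parity are distinct and linked.

After step $k$, extend the edges of $T$ that are not extra to a drain $F$, and remove the edges of $F$ from $E_1,E_2,E_3$. ∎

**Theorem 3.** *If $\mathrm{ed}(A)\ge k^2$, then $\mathrm{Par}_k$ is a minor of $A^{(5)}$.*

*Proof.* Apply Lemma 2 and keep only the following parts of $A^{(5)}$.

- In copy $0$, keep the non-input nodes and the edges of $F$ between them.
- In copy $j\in\{1,2,3\}$, keep disjoint paths from inputs to the tails of $E_j$. For $uv\in E_j$, keep the edges from $u^j$ to $v^0$ and to $F(u)^0$.
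- In copy $4$, keep disjoint paths from inputs to the $r_i$, and keep the edges from $r_i^4$ to $F(r_i)^0$.

Turn all ReLU nodes except the $r_i^4$ into identity nodes. By (M2), contract copy $0$ into its outputs, and contract the identity nodes of each path into its input.

Each $r_i^4$ now has a private input and the single successor $\mathrm{out}(r_i)$. Each $uv\in E_j$ has become an input with successors $\mathrm{out}(u)$ and $\mathrm{out}(v)$. Regard these inputs as edges between outputs. By Lemma 2(2), they contain a tree $\Gamma$ that includes all the outputs $\mathrm{out}(r_i)$. Delete the other such inputs and the outputs outside $\Gamma$. Applying (M3) to each edge of $\Gamma$ leaves $\mathrm{Par}_k$. ∎

There is a converse. It is not needed for Theorem 1, but it shows that elimination depth captures the excluded minor.

**Proposition 1.** *If $\mathrm{Par}_k$ is a minor of $A^{(c)}$, then $c\cdot\mathrm{ed}(A)\ge\lfloor\log_2k\rfloor$.*

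*Proof.* Cutting all copies of a node shows $\mathrm{ed}(A^{(c)})\le c\cdot\mathrm{ed}(A)$, so let $c=1$ and $k\ge2$. Consider networks with zero biases and all activations replaced by the identity. Call a set $R$ of at least two ReLU nodes *tied* if, for some weights, the vectors $(p_r)_{r\in R}$ that occur while all outputs are zero form a hyperplane $H$ whose normal $w$ has no zero entry.

The ReLU nodes of $\mathrm{Par}_k$ are tied. Undoing (M1), (M2) or (M3) preserves this if the restored edges get weights $0$, $1$, or $1$ and $-1$, respectively. A tied set lies in one component, since $H$ is not a product over two groups of coordinates.

It remains to show that, for $|R|\ge4$, cutting a node $v$ leaves a tied set of size at least $|R|/2$. The cut amounts to the additional equation $p_v=0$. If $H$ is unchanged, let $R'=R$. Otherwise $H$ acquires a second normal $w'$. Let $\lambda$ be a least frequent value among the ratios $w'_r/w_r$, and let $R'$ be the support of $w'-\lambda w$. Then $|R'|\ge|R|/2$.

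In both cases the vectors that occur on $R'$ form a hyperplane whose normal has no zero entry. None of its coordinates vanishes identically, so no node of $R'$ was cut or deleted. Thus $R'$ is tied. ∎

### 3.3 NP-Hardness

For $s<t$ let
$$\tau_{s,t}(z)=\mathrm{ReLU}(z-s)-2\,\mathrm{ReLU}\bigl(z-\tfrac{s+t}2\bigr)+\mathrm{ReLU}(z-t).$$
This function is positive on $(s,t)$ and zero elsewhere. We reduce from Subset Sum: given positive integers $a_1,\dots,a_n,b$, is $\sum a_i\beta_i=b$ for some $\beta\in\{0,1\}^n$? Hardness of narrow networks is known [3,4], and we include a short proof for completeness.

**Lemma 3.** *NNReach is NP-hard on the architectures $\mathrm{Par}_n^{(3)}$, and on the architectures $\mathrm{Ser}_n^{(6)}$.*

*Proof.* On $\mathrm{Par}_n^{(3)}$, require $x_i\in[0,1]$, $\sum\tau_{0,1}(x_i)=0$ and $\sum a_i\mathrm{ReLU}(x_i)=b$.

On $\mathrm{Ser}_{n+1}^{(6)}$, let the input be $t_0\in[0,1]$, put $s_0=e_0=0$, and define
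$$\beta_i=\mathrm{ReLU}(3t_{i-1}-1)-\mathrm{ReLU}(3t_{i-1}-2),\qquad t_i=3t_{i-1}-2\beta_i,$$
$$s_i=s_{i-1}+a_i\beta_i,\qquad e_i=e_{i-1}+\tau_{1,2}(3t_{i-1}).$$
All these values are non-negative, and $t_i\le1$. In layer $i$, three nodes pass on $t_{i-1},s_{i-1},e_{i-1}$, and the other three compute the terms of $\tau_{1,2}(3t_{i-1})$. The last layer provides the single output $e_n+|s_n-b|$, which we require to be zero.

We have $e_n=0$ exactly when all $\beta_i$ lie in $\{0,1\}$. Every such vector arises from some $t_0$, because $t_{i-1}\mapsto t_i$ maps both $[0,\frac13]$ and $[\frac23,1]$ onto $[0,1]$. ∎

### 3.4 Fixed-Parameter Tractability

Three more families mark the boundary of fixed-parameter tractability:
$$\mathrm{Fan}^1_n:\ x\to r_i\to o_i,\qquad \mathrm{Fan}^2_n:\ x\to r_i\to o,\qquad \mathrm{Fan}^3_n:\ x_i\to r_i\to o_i\leftarrow x .$$

**Lemma 4.** *If $\mathrm{rc}(A)$ is large enough in terms of $n$, then $A^{(5)}$ has $\mathrm{Par}_n$ or some $\mathrm{Fan}^j_n$ as a minor.*

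*Proof.* We may assume that $A$ is connected. Fix a drain. Also fix one incoming edge for each non-input node, and let $\mathrm{in}(v)$ be the input reached by following these edges backwards from $v$. Let $G$ be the bipartite graph that joins $\mathrm{in}(u)$ to $\mathrm{out}(v)$ for every edge $uv$ of $A$. It joins $\mathrm{in}(v)$ to $\mathrm{out}(v)$ for every node $v$, so it is connected.

In $A^{(5)}$, contract the non-input nodes of copy $0$ into the outputs along the drain. Contract the non-output nodes of copies $1,2,3$ into the inputs along the chosen incoming edges. Keep the ReLU nodes of copy $4$. The resulting minor has three copies of every input, each with the edges of $G$. Each ReLU node $r$ has edges from the copies of $\mathrm{in}(r)$ and an edge to $\mathrm{out}(r)$.

If $n^2$ ReLU nodes share $\mathrm{in}(r)$, we obtain $\mathrm{Fan}^1_n$ or $\mathrm{Fan}^2_n$. Otherwise many have distinct $\mathrm{in}(r)$. If $n$ of those share $\mathrm{out}(r)$, we obtain $\mathrm{Par}_n$.

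In the remaining case, many ReLU nodes have distinct inputs and distinct outputs. Feed them from copy $3$, mark their outputs, and take a minimal subtree of $G$ that contains the marked outputs. Its leaves are marked.

Suppose a vertex of this tree has degree at least $n$. Choose $n$ otherwise disjoint paths from it to marked leaves, and apply (M3) to their inner inputs. This gives $\mathrm{Fan}^3_n$ if the vertex is an input, and $\mathrm{Par}_n$ if it is an output.

If all degrees are below $n$, some path contains $n$ vertices that are marked or have degree at least three. Attaching a branch to a leaf at each unmarked one gives a subtree of maximum degree three with $n$ marked outputs. Replace each input of degree three by two copies of degree two, keeping the subtree connected. Then (M3) gives $\mathrm{Par}_n$. ∎

In $k$-Sum we are given finite sets $X_1,\dots,X_k\subseteq\mathbb N$ and a number $b$, and ask for $\xi_j\in X_j$ with $\sum\xi_j=b$. This problem is W[1]-hard for $k$ [1,6].

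**Lemma 5.** *If a robust parameter $\kappa$ does not bound $\mathrm{rc}$, then NNReach is W[1]-hard for $\kappa$.*

*Proof.* In each family, earlier members are minors of later ones. So by Lemma 4 and robustness, $\kappa$ is bounded on one of the four families, and it is bounded by a computable function of $c$ on its $c$-fold blow-ups. If the family is $\mathrm{Par}_n$, Lemma 3 gives NP-hardness for bounded $\kappa$, which suffices since $k$-Sum is in NP.

For the fans, restrict $\xi_j$ to $[\min X_j,\max X_j]$. Let $h_1,\dots,h_n$ list the function $|\sum\xi_j-b|$ and all functions $\tau_{s,t}(\xi_j)$ with $s<t$ consecutive in $X_j$. They are non-negative, each needs at most three ReLU nodes, and their common zeros are the solutions of the $k$-Sum instance.

Take $c=k+3$ and let the copies of $x$ carry $\xi$. On $\mathrm{Fan}^1_n$ require $h_i(\xi)=0$ at $o_i$. On $\mathrm{Fan}^2_n$ require $\sum h_i(\xi)=0$. On $\mathrm{Fan}^3_n$ let the copies of $x_i$ carry a non-negative vector $\xi^{(i)}$. Pass it through $k$ copies of $r_i$, and require $\xi^{(i)}-\xi=0$ and $h_i(\xi^{(i)})=0$ at the copies of $o_i$. ∎

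*Proof of Theorem 1.* If $\kappa$ is bounded on one of the two families, it is bounded on their $3$-fold and $6$-fold blow-ups. Lemma 3 gives (1).

If $\mathrm{rd}(A)\ge n$, then $\mathrm{Ser}_n$ is a minor of $A$. If $\mathrm{ed}(A)\ge n^2$, then $\mathrm{Par}_n$ is a minor of $A^{(5)}$ by Theorem 3. So a robust parameter that fails to bound $\mathrm{rd}$ or $\mathrm{ed}$ is bounded on one of the two families. Together with Theorem 2, this gives (2).

Solving the components separately takes time $2^{\mathrm{rc}}L^{O(1)}$. Together with Lemma 5, this gives (3). ∎

The exponent in Theorem 2 cannot be subexponential in $\mathrm{ed}$ under the Exponential Time Hypothesis (ETH). For $k=2^d$, give each function $\tau_{s,t}(\xi_j)$ above its own output, and add up the $\xi_j$ along a balanced binary tree of identity nodes. Then $\mathrm{rd}\le1$, and cutting the tree from the top shows $\mathrm{ed}\le2d$. A running time of $L^{2^{o(\mathrm{ed})}}$ would thus solve $k$-Sum in time $L^{o(k)}$, which ETH excludes [14].

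## 4 The Classification Extends to Other Forms of NNReach

### 4.1 Neural Networks with One Output

A network on $\mathrm{Par}_n$ with a single output is easy even after its other nodes are duplicated, because its summands can be optimised separately. So the boundary moves. In this subsection all architectures have one output, and blow-ups, including those in Def. 4, do not copy it. Three families take the place of $\mathrm{Par}_n$:
$$\begin{aligned}
\mathrm{Sum}_n&:\ x_i\to r_i\to r\to o,\\
\mathrm{Star}_n&:\ x_i\to r_i\to o,\quad x_i\to r\to o,\\
\mathrm{Path}_n&:\ x_{i-1}\to r_i\leftarrow x_i,\quad r_i\to o.
\end{aligned}$$

Call a ReLU node *final* if no other ReLU node is reachable from it. The *core* $A^\circ$ consists of the ReLU nodes and their ancestors, with a new private output attached to each final node.

**Theorem 4.** *For networks with one output, Theorem 1 holds with the families $\mathrm{Ser}_n$, $\mathrm{Sum}_n$, $\mathrm{Star}_n$, $\mathrm{Path}_n$, and with $\mathrm{ed}(A^\circ)$ and $\mathrm{rc}(A^\circ)$ in place of $\mathrm{ed}(A)$ and $\mathrm{rc}(A)$.*

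*Proof. Upper bounds.* The image of the input box is an interval, so it suffices to compute its endpoints. We describe the maximum. The output is an affine function of the values of the core nodes and of the inputs outside the core. These inputs and the components of the core can be optimised separately, which takes time $2^{\mathrm{rc}(A^\circ)}L^{O(1)}$.

Now let $d=\mathrm{ed}(A^\circ)$. Build the tree system of Theorem 2 for a component of the core, leaving the new outputs unconstrained. Assign each term of the objective to one leaf $\ell$ whose set $D_\ell\cup C_\ell$ contains its node. Let $\varphi_\ell(z)$ be the largest value of the terms of $\ell$ over all extensions allowed by $\Phi_\ell$. We must maximise $\sum\varphi_\ell(z)$.

Fix an atom of $\ell$. The free inputs $x$ of $C_\ell$ are constrained only by their box and by at most $d$ equations, one for each cut node in $C_\ell$. Up to an affine function of $z$, we therefore have
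$$\varphi_\ell(z)=\max\{\alpha\cdot x:\ Wx=q(z),\ x\text{ in the box}\},$$
where $q$ is affine and $W$ has at most $d$ rows. The image of the box under $x\mapsto(Wx,\alpha\cdot x)$ is a zonotope of dimension at most $d+1$. For fixed $d$, its defining inequalities can be listed in polynomial time. So the atom splits into polynomially many explicit polytopes of dimension at most $d$ on which $\varphi_\ell$ is affine. Take all their faces as the new atoms.

Given an optimal $z$, choose at each leaf one of these polytopes containing it. The objective is affine on their intersection, so some vertex $z^*$ of the intersection is optimal. Replace each polytope by its smallest face containing $z^*$. The only solution of the resulting system is $z^*$. By Lemma 1 its root value is a candidate, and the same holds in each subtree after substitution. Hence the search of Theorem 2 finds the optimum if it adds the values of the subtrees and takes the best candidate. It runs in polynomial time for fixed $\mathrm{rd}$ and $d$.

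*Minors.* We repeat the constructions of Theorem 3 and Lemma 4 on $A^\circ$, but stop contracting the drain at the final nodes of copy $0$, which stay ReLU nodes. These nodes now play the role of the outputs. All nodes between them and the output $o$ of $A$ are identity nodes outside the core, and can be contracted into $o$. This gives minors of $A^{(5)}$.

Let $\mathrm{ed}(A^\circ)$ be large. If the tree $\Gamma$ of Theorem 3 has a vertex of degree $n$, we obtain $\mathrm{Star}_n$. If it has a path with $n+1$ edges, we obtain $\mathrm{Path}_n$. Otherwise its size is bounded in terms of $n$. Then $n+1$ of the $r_i$ drain through the same final node. At least $n$ of them differ from it, and we obtain $\mathrm{Sum}_n$.

Let $\mathrm{rc}(A^\circ)$ be large. If $n$ ReLU nodes share $\mathrm{in}(r)$, contracting a whole drain of $A$ into $o$ gives $\mathrm{Fan}^2_n$. If $n+1$ ReLU nodes with distinct inputs drain through the same final node, we obtain $\mathrm{Sum}_n$. Otherwise $G$ has many outputs. A minimal subtree containing them has an input of large degree, an output of large degree, or a long path. These give $\mathrm{Fan}^2_n$, $\mathrm{Star}_n$ and $\mathrm{Path}_n$, respectively.

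*Lower bounds.* The reductions for $\mathrm{Ser}_n$ and $\mathrm{Fan}^2_n$ already use one output. On $\mathrm{Sum}_n^{(3)}$ and $\mathrm{Star}_n^{(3)}$, require $x_i\in[0,1]$ and
$$\textstyle\sum\tau_{0,1}(x_i)+\bigl|\sum a_ix_i-b\bigr|=0 .$$
On $\mathrm{Path}_n^{(5)}$, put $z_i=(x_i-x_{i-1})/a_i$, and require $x_0=0$, $x_n=b$ and
$$\textstyle\sum\bigl(\mathrm{ReLU}(-z_i)+\tau_{0,1}(z_i)+\mathrm{ReLU}(z_i-1)\bigr)=0 .$$
Each of these instances expresses Subset Sum. The theorem now follows in the same way as Theorem 1. ∎

### 4.2 General Specifications

General specifications can join components, so one more family becomes hard:
$$\mathrm{Dis}_n:\ x_i\to r_i\to o_i .$$
Let $R$ be the set of ReLU nodes. Its rank $\mathrm{rk}(R)$ is the least number of nodes that separate $R$ from the inputs.

**Theorem 5.** *For general specifications, Theorem 1 holds with the families $\mathrm{Ser}_n$, $\mathrm{Par}_n$, $\mathrm{Dis}_n$, and with $\mathrm{rk}(R)$ and $|R|$ in place of $\mathrm{ed}$ and $\mathrm{rc}$.*

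*Proof.* Turn the outputs into identity nodes and add one new output for each inequality of the specifications. The specifications become simple, and cutting $\mathrm{sep}(R)$ leaves no ReLU node. So Theorem 2 applies with $\mathrm{ed}\le\mathrm{rk}(R)$. The bound $2^{|R|}L^{O(1)}$ is that of [15].

If $\mathrm{rk}(R)\ge n^2$, keep disjoint paths to $n^2$ ReLU nodes in one copy of $A^{(2)}$, and a drain in the other. Either $n$ of these nodes drain to the same output, or $n$ of them drain to distinct outputs. So $\mathrm{Par}_n$ or $\mathrm{Dis}_n$ is a minor. The reduction for $\mathrm{Par}_n^{(3)}$ works on $\mathrm{Dis}_n^{(3)}$ with its two sums moved into the output specification.

Finally, at most $\mathrm{rk}(R)$ components contain a ReLU node. A parameter that bounds $\mathrm{rk}(R)$ but not $|R|$ therefore does not bound $\mathrm{rc}$, and Lemma 5 applies. ∎

## 5 Conclusion

We classified the robust structural parameters for NNReach in three settings: simple specifications, one output, and general specifications. In each of them, polynomial time at every fixed value is decided by evaluating the parameter on at most four explicit families. For general specifications, the number of ReLU nodes is essentially the only robust parameter that gives fixed-parameter tractability, unless FPT = W[1].

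The classification has two limits. It does not cover parameters that duplication or contraction can make unbounded, such as the number of independent cycles or the fan-in, although Theorems 2 and 3 hold for every architecture. Also, the lower bounds use numbers written in binary. It would be interesting to find the corresponding classification for verification up to an inverse-polynomial tolerance, where we expect a form of treewidth to replace elimination depth.
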